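# Sharp Conditioning and Sample Requirements of Random-Feature Critics in Networked Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Continuous Distributed Coupled Policy Gradient (CDCPG) algorithm of Wang, Dai, Yu, and Ren evaluates local policies by least-squares temporal-difference learning on $m$ random Fourier features. Its sample bound grows with the inverse fourth power of the least singular value of the temporal-difference matrix. That value was shown to be $O(1/m)$, and whether this order can be attained was left open. We settle the question for fixed local dimension $d$ and large $m$. Put $k=(d!\,m)^{1/d}$. With high probability over the features, the singular value is at most $\exp(-(2-o(1))k\log k)$ in every admissible model. The constant $2$ is exact under a full-rank condition, which we verify for a family of coupled nonlinear networks. The same features approximate Gaussian one-step expectations of bounded functions with worst-case error $\exp(-(\frac12+o(1))k\log k)$, and no $m$-dimensional space improves the constant $\frac12$. The sample requirement of the algorithm lies on a third scale. Under the full-rank condition, equal neighborhood sizes, and the original decay, sampling, and smoothness premises, $e^{O(k)}\widetilde O(\epsilon^{-2})$ samples give excess squared stationarity $\epsilon$. Conversely, with its prescribed step size and projection radius and with no ridge or singular-value threshold, CDCPG needs $e^{\Omega(k)}$ samples to guarantee constant accuracy on a family of single-agent problems whose action-value function is itself one of the features.

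## I. Introduction

In networked multi-agent reinforcement learning (MARL), each agent improves its policy using information from a bounded neighborhood. When states and actions are continuous, the local critic also needs a finite representation. Spectral methods derive one from the transition law: Gaussian noise makes the continuation value a smooth function of the local drift, and random Fourier features (RFF) approximate such functions.

Wang, Dai, Yu, and Ren [1] combine these features with least-squares temporal-difference (LSTD) evaluation in the CDCPG algorithm. They assume that the population temporal-difference (TD) matrix has least singular value at least $\mu_M(m)$, and they obtain a sample bound of order $\mu_M^{-4}\epsilon^{-2}$. They prove $\mu_M=O(1/m)$ and observe that equality of orders would make the critic batch grow as $m^4$. They leave open whether that order is attainable, and how to verify the assumption for coupled models [1, Remark 5 and Sec. VIII]. We answer both questions and determine how much of the resulting cost the algorithm actually incurs.

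### A. Related Work

*Spectral critics for networks.* Localized actor–critic methods rest on the exponential decay property of Qu et al. [2]. Ren et al. [3] introduced local spectral critics built from the features of Rahimi and Recht [4]. Their evaluation bound contains the inverse norm of the empirical TD matrix. The analysis in [1] uses a population conditioning assumption instead. Both papers certify approximation at the rate $m^{-1/2}$, up to logarithms.

*Accuracy and conditioning of random features.* The conflict between accuracy and conditioning is classical in kernel interpolation [6]. The closest result for random features is due to Ming and Yu [5]. For very smooth targets, under leverage-score or uniform-window sampling, they obtain errors $\exp(-c\bar m^{1/d}\log\bar m)$ with $\bar m\asymp m/\log m$. They also prove superexponential upper bounds on singular values of Fourier feature matrices. Thus the phenomenon behind our conditioning upper bound is known. We add a matching lower bound, identify both leading constants, and avoid the logarithmic loss in $\bar m$ for the targets and Gaussian frequencies used in [1].

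*Multivariate interpolation.* Flat-limit results describe kernel spectra for a fixed number of nodes as a scale parameter vanishes [7], [8]. Quantitative lower bounds on singular values often come from Lagrange interpolants, and we follow that route. For $m$ nodes, the exponent in Li's bound for a generic cluster is $\lceil(m-1)/d\rceil$ [9], and Friedland and Yomdin work at degree at least $m-1$ [10]. A sharp constant here requires the nearly minimal degree $(1+o(1))(d!\,m)^{1/d}$. Our construction uses the support-constraint counting argument of scenario optimization [11].

*Sample requirements of LSTD.* Whitening the features and bounding their leverage is standard for least squares [12] and LSTD [13]. Our upper bound supplies the leverage estimate for the RFF span. Exponential error amplification is known for off-policy evaluation [14]. Our example uses on-policy data, but it concerns one algorithm. Regularized kernel LSTD [15] is outside its scope.

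### B. Contributions

Let $d$ be the dimension of the local successor state and $k=(d!\,m)^{1/d}$. The following statements hold with high probability over the features.

1. *From random frequencies to exact conditioning.* Every model with bounded drift has $\mu_M\le e^{-(2-o(1))k\log k}$, so no inverse power of $m$ is attainable. Under a full-rank condition the exponent is exact, uniformly over the policy class (Theorem 1).

2. *From conditioning to accuracy.* The worst-case approximation error of the feature span is $e^{-(1/2+o(1))k\log k}$, and the constant is optimal among all $m$-dimensional spaces (Theorem 2). In full-rank models, the conditioning is therefore this error raised to the power $4+o(1)$.

3. *From the sample bound to the algorithm.* In full-rank models with equal neighborhood sizes and the remaining premises of [1], the factor $\mu_M^{-4}=e^{(8+o(1))k\log k}$ can be replaced by $e^{O(k)}$ (Theorem 3). It cannot be replaced by $e^{o(k)}$ (Theorem 4). Both results concern CDCPG with zero ridge and zero threshold, a setting covered by the main theorem of [1].

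*Scope.* The radius and the local dimension are fixed while $m$ grows, and the relative errors $o(1)$ in the exponents are $O(\log\log m/\log m)$. The results do not contradict the fixed-$m$ guarantees of [1], and we leave its spatial residual unchanged. Theorem 4 is not a lower bound for all learning algorithms.

**Table I.** Dependence on $m$ at fixed $d$, under the hypotheses of the cited theorems.

| Quantity | Wang et al. [1] | This paper |
|---|---|---|
| Least singular value | $O(1/m)$; positivity assumed | $e^{-(2+o(1))k\log k}$ (Thm. 1) |
| Finite-feature error | $\widetilde O(m^{-1/2})$ | $e^{-(1/2+o(1))k\log k}$ (Thm. 2) |
| Samples at small constant accuracy | $\widetilde O(\mu_M^{-4})$ | $e^{\Theta(k)}$ in the worst case (Thms. 3, 4) |

Section II describes the model and the facts taken from [1]. Section III develops the interpolation tools. Section IV treats conditioning and approximation, Section V treats sample complexity, and Section VI concludes. The longer proofs are in the appendices.

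## II. Preliminaries

### A. Notation

Throughout,
$$k=(d!\,m)^{1/d},\qquad \Lambda=k\log k,\qquad \Lambda'=k\log\log k .$$
Polynomials of degree at most $j$ on $\mathbb R^d$ form a space of dimension $N_j=\binom{j+d}{d}$, with
$$j^d/d!<N_j\le (j+d)^d/d!.\tag{1}$$
We write $\|P\|_1$ for the sum of the absolute coefficients of $P$.

Constants $c,C$ and those in $O(\cdot)$ may depend on $d$, the radii, the feature parameter $\alpha$, the discount, and the constants in the assumptions. They do not otherwise depend on the network size, and they never depend on $m$, $\theta$, or $\epsilon$. We assume that $m$ exceeds such a constant.

### B. Networked model and algorithm

There are $n$ agents on a graph of degree at most $\Delta$, where $\Delta\ge2$. The $\kappa$-hop neighborhood of agent $i$ is $\mathcal N_i^\kappa$, with $\mathcal N_i=\mathcal N_i^1$ and $D_\kappa=\max_i|\mathcal N_i^\kappa|$. Policies observe $\kappa_\pi$ hops, and the critic radius satisfies $\kappa\ge\kappa_\pi+1$. The objective $J(\theta)$ is the expected $\gamma$-discounted sum of all local rewards. We write $Q_i$ for the action-value function of the reward $r_i$, and $\nu=\nu^\theta$ for the discounted state-action occupancy.

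The dynamics are $s_i'=f_i(s_{\mathcal N_i},a_{\mathcal N_i})+\varepsilon_i$ in $\mathbb R^{d_S}$, with independent $N(0,\sigma^2I)$ noise and $\|f_i\|\le B_f$. Fix an agent $i$, set $d=|\mathcal N_i^\kappa|d_S$, and let $f_{i,\kappa}$ stack the drifts in $\mathcal N_i^\kappa$. For the parameter $\alpha\in(0,1)$ of [1], put $\vartheta=\sqrt{1-\alpha^2}$ and
$$X=\frac{f_{i,\kappa}(s,a)}{\sigma\vartheta}\in\mathcal B:=\{x:\|x\|\le R\},\qquad R=\frac{\sqrt{D_\kappa}B_f}{\sigma\vartheta}.$$
In these coordinates, the feature vector of [1, Sec. IV-B] at $z=(s,a)$ is
$$\phi(z)=\Big(r_i(z),\ \big\{\sqrt{2/m}\,g(X)\cos(\omega_\ell^\top X+b_\ell)\big\}_{\ell=1}^m\Big).$$
Here $\omega_\ell\sim N(0,I_d)$ and $b_\ell\sim\mathrm{Unif}[0,2\pi]$ are independent. The weight $g(x)=g(0)e^{\alpha^2\|x\|^2/2}$ is positive, independent of $m$, and at most $1$ on $\mathcal B$. When $|r_i|\le\bar r$, we have $\|\phi\|\le L=\sqrt{\bar r^2+2}$. Define
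$$S_w(x)=\sum_{\ell=1}^m w_\ell\cos(\omega_\ell^\top x+b_\ell),\qquad \mathcal F=\{gS_w:w\in\mathbb R^m\}.$$
The critic space is $\mathcal V=\{w_0r_i+F(X):w_0\in\mathbb R,\ F\in\mathcal F\}$. With $z\sim\nu$ and on-policy successor $z'$, the population matrices are
$$H^\theta=\mathbb E\,\phi(z)\phi(z)^\top,\qquad M^\theta=\mathbb E\,\phi(z)(\phi(z)-\gamma\phi(z'))^\top .$$

Each of the $K$ iterations of CDCPG has three steps.

1. From $M_s$ transitions, each agent forms empirical versions $\hat M,\hat b$ of $M^\theta$ and $\mathbb E\,\phi r_i$. Its coefficient is $(\hat M+\lambda I)^{-1}\hat b$ if $\sigma_{\min}(\hat M+\lambda I)>\tau_{\rm sv}$, and zero otherwise.
2. The coefficient is projected onto the Euclidean ball of radius $W^*$. This gives the linear critic $\hat Q_i$.
3. Agent $i$ averages $(1-\gamma)^{-1}\sum_{l\in\mathcal N_i^{\kappa+\kappa_\pi}}\hat Q_l\,\nabla_{\theta_i}\log\pi_i$ over $M_g$ fresh samples and takes a projected ascent step of size $\eta$.

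Performance is measured by
$$\mathrm{Stat}=\frac1{nK}\sum_{t<K}\mathbb E\|\mathcal G_\eta(\theta^{(t)})\|^2,\qquad \mathcal G_\eta(\theta)=\frac{\Pi_{\Theta_0}(\theta+\eta\nabla J(\theta))-\theta}{\eta},$$
where the expectation is conditional on the features.

### C. Assumptions

We keep the labels of [1] for the first four sets.

**Set A (model).** The drifts are continuous and bounded by $B_f$, the action sets are compact, and $|r_i|\le\bar r$. The set $\Theta_0$ is a product of compact convex sets. The policy factorizes over agents. Its densities are measurable and positive on a common support, with scores bounded by $G$ near $\Theta_0$.

**Set B (decay).** For every $j\ge1$, changing states and actions outside $\mathcal N_i^j$ changes $Q_i$ by at most $c_B\rho^{j+1}$.

**Set C (TD stability).** With probability at least $1-\delta_M$ over the features, $\sigma_{\min}(M^\theta)\ge\mu_M>0$ for every agent and every $\theta\in\Theta_0$.

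**Set D (sampling and smoothness).** Local drifts and rewards are known. The batches consist of independent draws from the current occupancy, with on-policy successors. The gradient $\nabla J$ is $L_J$-Lipschitz.

We will derive Set C from the following condition, which does not involve the random features.

**Set E (full rank).** There are a cube $\mathcal C\subset\mathcal B$ of positive volume and $c_0>0$ such that, under every $\nu^\theta$:

- (E1) the law of $X$ dominates $c_0\,\mathrm{Unif}(\mathcal C)$;
- (E2) $\mathbb E\,\mathrm{Var}(r_i\mid X)\ge c_0$.

**Proposition 1 (Verification of Set E).** *Assume Set A. Suppose that, on some nonempty open set of state-action pairs, one policy in the class has density bounded below by a positive constant and $(f_{i,\kappa},r_i)$ is $C^1$ with Jacobian of rank $d+1$. Then Set E holds for agent $i$.*

*Proof.* The state at time one is a Gaussian mixture with bounded means. Its density is therefore bounded below on bounded sets, uniformly in $\theta$. The score bound and compactness of $\Theta_0$ make any two policy densities comparable. Hence every $\nu^\theta$ dominates a fixed multiple of Lebesgue measure on a small ball in the open set. By the submersion theorem, the law of $(X,r_i)$ dominates a fixed multiple of the uniform law on a cube in $\mathbb R^{d+1}$. This implies (E1) and (E2). ∎

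For example, take scalar states, actions in $[-1,1]$, and
$$f_j=\tanh\Big(\sum_{l\in\mathcal N_j}A_{jl}s_l+a_j\Big),\qquad r_i=-\tanh(s_i^2+a_i^2).$$
At $a=0$ and $s_i\ne0$, the action Jacobian of $f_{i,\kappa}$ has rank $d$, while $\partial_ar_i=0$ and $\partial_{s_i}r_i\neq0$. Set E thus holds for every graph, coupling matrix, and radius, provided some policy in the class has a positive continuous density.

### D. Results used from [1]

Let $Q_{\max}=\bar r/(1-\gamma)$ and $A_\kappa=G^2D_{\kappa+\kappa_\pi}^2/(1-\gamma)^2$. For bounded measurable $h$, define
$$\mathcal Th(x)=\mathbb E\,h(\vartheta x+\xi),\qquad \xi\sim N(0,I_d).$$

**(F1)** [1, Lemma 3]. Under Set A, if $H^\theta\succ0$, then $M^\theta=(H^\theta)^{1/2}(I-T)(H^\theta)^{1/2}$ with $\|T\|\le\sqrt\gamma$.

**(F2)** [1, Apps. F and G]. Under Sets A and B, for every policy there is $h$ with $|h|\le1$ and
$$|Q_i-r_i-\gamma Q_{\max}\mathcal Th(X)|\le B_{\rm loc}:=2\gamma c_B\rho^{\kappa+1-\kappa_\pi}.$$
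If $M^\theta$ is invertible, the population LSTD function $q^*$ satisfies
$$\|Q_i-q^*\|_{L^2(\nu)}^2\le(1-\gamma)^{-1}\operatorname{dist}_{L^2(\nu)}(Q_i,\mathcal V)^2 .$$

**(F3)** [1, Apps. J–L]. Assume Sets A, B, D, $(\Delta-1)\rho<1$, and $\eta=1/(4L_J)$. Suppose that at every iteration each critic has expected squared $L^2(\nu)$ error at most $\mathcal E^2$, and each actor summand has second moment at most $\sigma_g^2$. Then
$$\mathrm{Stat}\le\frac{128L_JQ_{\max}}{3K}+\frac{14}{3}\Big(\frac{\sigma_g^2}{M_g}+2\epsilon_{\rm agg}^2+2A_\kappa\mathcal E^2\Big).$$
Here $\epsilon_{\rm agg}$ is the bound on omitted distant rewards in [1, Lemma 6]. It does not depend on $m$.

The spatial part of the residual in [1] is
$$\epsilon_{\rm sp}=\frac{112}{3}\Big(\frac{A_\kappa B_{\rm loc}^2}{1-\gamma}+\epsilon_{\rm agg}^2\Big).$$
The schedule of [1, Thm. 6] takes $\lambda=0$, $0\le\tau_{\rm sv}<\mu_M/2$, $W^*=L\bar r/\mu_M$, and $\eta=1/(4L_J)$. With its implementable horizon $K=\Theta(1/\epsilon)$, it gives
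$$\mathrm{Stat}\le\epsilon+\epsilon_{\rm sp}+C\epsilon_P^2\quad\text{using}\quad\widetilde\Theta(\mu_M^{-4}\epsilon^{-2})\text{ samples}.\tag{2}$$
The certified kernel error $\epsilon_P$ satisfies $m^{-1/2}\le\epsilon_P=\widetilde O(m^{-1/2})$.

## III. Interpolation at Random Frequencies

For $\zeta=(\omega,b)$ and a multi-index $\beta$, let $\chi_\beta(\zeta)=\omega^\beta\cos(b+|\beta|\pi/2)$. With $\zeta_\ell=(\omega_\ell,b_\ell)$,
$$\partial^\beta S_w(0)=\sum_\ell w_\ell\chi_\beta(\zeta_\ell).\tag{3}$$
If $P$ is the Taylor polynomial of $S_w$ of degree $j$ at zero and $\Omega=\max_\ell\|\omega_\ell\|$, then
$$\sup_{\mathcal B}|S_w-P|\le\|w\|_1\frac{(R\Omega)^{j+1}}{(j+1)!}.\tag{4}$$
Let $\mathcal W_j=\operatorname{span}\{\chi_\beta:|\beta|\le j\}$, with coefficient norm $\|\cdot\|_1$. This space has dimension $N_j$. By (1), sampling at $m$ points can be injective only for $j<k$, and interpolation at all $m$ points requires $j\ge k-d$. The next result shows that both tasks have controlled norms close to these limits.

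**Proposition 2 (Sampling and interpolation near the critical degree).** *There are integers $j_-\le j_+$, both equal to $k+O(k/\log k)$, a number $\Gamma=e^{O(\Lambda')}$, and an event $E_\star$ of probability at least $1-m^{-2}$ on which $\Omega\le\log m$ and:*

*(a) every $p\in\mathcal W_{j_-}$ satisfies $\|p\|_1\le\Gamma\max_\ell|p(\zeta_\ell)|$;*

*(b) there are $p_1,\dots,p_m\in\mathcal W_{j_+}$ with $p_\ell(\zeta_{\ell'})=\mathbf 1\{\ell=\ell'\}$ and $\|p_\ell\|_1\le\Gamma$.*

The proof is in Appendix A. The event depends only on the feature draw. The main difficulty is that a small-ball estimate with a union bound over all $m$ nodes loses a factor $e^{\Theta(\Lambda)}$, which would change the leading constant. We instead interpolate at most of the nodes first, and handle the rest with multipliers of low degree.

We repeatedly use the Remez inequality of Brudnyi and Ganzburg [16]. For a polynomial $P$ of degree at most $j$, a convex body $U\subset\mathbb R^d$, and $A\subset U$ of positive volume, it gives $\sup_U|P|\le(4d|U|/|A|)^j\sup_A|P|$. Expansion in Chebyshev polynomials gives $\|P\|_1\le C^j\sup_{[-1,1]^d}|P|$. Thus, for $j\ge1$, $\varrho\ge1$, and $A\subset[-\varrho,\varrho]^d$,
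$$\|P\|_1\le(C\varrho^d/|A|)^j\sup_A|P|.\tag{5}$$

**Lemma 1 (Feature sums and polynomials).** *On $E_\star$:*

*(a) If $P$ has degree at most $j_-$ and all its derivatives at zero, including order zero, are bounded by $Y$, then some $w$ satisfies $\sup_{\mathcal B}|S_w-P|\le Ye^{-\Lambda+O(\Lambda')}$.*

*(b) Fix a cube $\mathcal C\subset\mathcal B$. For every $w$, both inequalities*
$$|S_w(x)|\ge e^{-\Lambda-O(\Lambda')}\|w\|_1,\qquad |S_w(x)|\ge e^{-O(k)}\sup_{\mathcal B}|S_w|$$
*hold on at least $7/8$ of the volume of $\mathcal C$.*

*Proof.* (a) Consider the functional on $\mathcal W_{j_-}$ that sends $\chi_\beta$ to $\partial^\beta P(0)$. By Proposition 2(a), its norm with respect to $\max_\ell|p(\zeta_\ell)|$ is at most $\Gamma Y$. The Hahn–Banach theorem represents it as $p\mapsto\sum_\ell w_\ell p(\zeta_\ell)$ with $\|w\|_1\le\Gamma Y$. By (3), $P$ is the Taylor polynomial of $S_w$ of degree $j_-$. Now use (4) and $(j_-+1)!=e^{\Lambda+O(k)}$.

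(b) Let $P$ be the Taylor polynomial of $S_w$ of degree $\lceil2k\rceil\ge j_+$. We have $w_\ell=\sum_{\ell'}w_{\ell'}p_\ell(\zeta_{\ell'})$. Expanding $p_\ell$ and using (3) gives
$$\|w\|_1\le m\Gamma\,j_+!\,\|P\|_1\le e^{\Lambda+O(\Lambda')}\|P\|_1 .$$
By (4),
$$\sup_{\mathcal B}|S_w-P|\le e^{-2\Lambda+O(\Lambda')}\|w\|_1\le e^{-\Lambda+O(\Lambda')}\|P\|_1 .$$
By (5), $|P|\ge e^{-Ck}\|P\|_1$ on at least $7/8$ of $\mathcal C$. On that set the remainder is negligible, so $|S_w|\ge\frac12e^{-Ck}\|P\|_1$. Also $\sup_{\mathcal B}|S_w|\le e^{O(k)}\|P\|_1$. Both claims follow. ∎

## IV. TD Conditioning and Approximation

### A. The least singular value

**Theorem 1 (Sharp conditioning).** *Assume Set A. Let $j_0$ be the least integer with $N_{j_0}\ge m$, and put $\upsilon=(R\Omega)^{j_0}/j_0!$.*

*(a) For every feature draw, parameter, and dataset,*
$$\sigma_{\min}(M^\theta)\le4\upsilon^2,\qquad\sigma_{\min}(\hat M)\le3L\upsilon .$$
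*On $E_\star$, $\upsilon\le e^{-\Lambda+O(\Lambda')}$.*

*(b) If Set E also holds, then on $E_\star$, uniformly in $\theta\in\Theta_0$,*
$$\sigma_{\min}(M^\theta)=\exp\big(-2k\log k+O(k\log\log k)\big),\tag{6}$$
*and every $q\in\mathcal V$ satisfies*
$$\sup|q|\le e^{O(k)}\|q\|_{L^2(\nu^\theta)}.\tag{7}$$

*Proof.* We first show
$$(1-\sqrt\gamma)\lambda_{\min}(H^\theta)\le\sigma_{\min}(M^\theta)\le2\lambda_{\min}(H^\theta).\tag{8}$$
A null vector of $H^\theta$ is a left null vector of $M^\theta$, so assume $H^\theta\succ0$. The lower bound follows from (F1). For the upper bound, let $v$ be a unit eigenvector for $\lambda_{\min}(H^\theta)$ and put $y=(I-T)^{-1}v$. Then $\|y-v\|=\|Ty\|\le\|y\|$, so $v^\top y\ge\frac12$. Hence $v^\top(M^\theta)^{-1}v\ge1/(2\lambda_{\min}(H^\theta))$.

(a) Since $N_{j_0-1}<m$, some unit vector $w$ annihilates all derivatives (3) of order below $j_0$. By (4), $|\sqrt{2/m}\,gS_w|\le\sqrt2\,\upsilon$ on $\mathcal B$. The vector $(0,w)$ therefore gives $\lambda_{\min}(H^\theta)\le2\upsilon^2$ and $\|(0,w)^\top\hat M\|\le2\sqrt2L\upsilon$. The estimate of $\upsilon$ follows from $j_0=k+O(1)$ and $\Omega\le\log m$.

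(b) Let $q=w_0r_i+F(X)$ with $F=\sqrt{2/m}\,gS_w$. By (E2), $c_0w_0^2\le\|q\|_{L^2(\nu)}^2$. The triangle inequality and (E1) then give
$$|w_0|+\|F\|_{L^2(\mathcal C)}\le C\|q\|_{L^2(\nu)} .$$
Integrating the squares of the two inequalities in Lemma 1(b) yields $\|(w_0,w)\|\le e^{\Lambda+O(\Lambda')}\|q\|_{L^2(\nu)}$ and (7). The first of these bounds, (8), and part (a) give (6). ∎

Consequently, every threshold in Set C with $\delta_M\le\frac12$ satisfies $\mu_M\le e^{-2\Lambda+O(\Lambda')}$. Conversely, suppose that all agents satisfy Set E with the same $d$, and that $m^2>n$. Then Set C holds with
$$\mu_M=e^{-2\Lambda-C\Lambda'},\qquad\delta_M=nm^{-2}.\tag{9}$$

**Remark 1 (The conditioning diagnostic).** The test in [1, Prop. 2] passes only if $\sigma_{\min}(\hat M)\ge8L^2/\sqrt{M_s}$. On $E_\star$, Theorem 1(a) shows that this requires $M_s\ge e^{2\Lambda-O(\Lambda')}$ in every model. The barrier identified in [1, Remark 4] is of order $m^2$, up to logarithms.

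### B. The approximation error

By (F2), the finite-feature error of the critic space is controlled by
$$\epsilon_m^\star=\sup_{|h|\le1}\ \inf_{F\in\mathcal F}\ \sup_{\mathcal B}|\mathcal Th-F| .$$
The argument in [1] bounds this quantity by $\epsilon_P$ through one particular choice of coefficients. The best coefficients are far more accurate.

**Theorem 2 (Sharp approximation).** *Let $R>0$. On $E_\star$,*
$$\epsilon_m^\star=\exp\big(-\tfrac12k\log k+O(k\log\log k)\big).$$
*Moreover, for a fixed cube $\mathcal C\subset\mathcal B$ and any subspace of $L^2(\mathcal C)$ of dimension at most $m$, some $h$ with $|h|\le1$ has $\mathcal Th$ at distance at least $e^{-\Lambda/2-O(k)}$ from that subspace.*

The proof is in Appendix B. Under Set E, Theorems 1 and 2 combine to give
$$\sigma_{\min}(M^\theta)=(\epsilon_m^\star)^{4+o(1)}.\tag{10}$$

## V. Sample Complexity

### A. Upper bound

With $\lambda=\tau_{\rm sv}=0$, the unprojected LSTD function does not depend on the basis of $\mathcal V$. Its statistical error is therefore governed by (7), which is much milder than (6).

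**Theorem 3 (Sufficient budget).** *Assume Sets A, B, D and $(\Delta-1)\rho<1$. Suppose that all agents have the same $d$ and satisfy Set E with common constants. Let $\epsilon\in(0,1]$. Run CDCPG with $\lambda=\tau_{\rm sv}=0$, $\eta=1/(4L_J)$, $W^*=L\bar r/\mu_M$ for the value of $\mu_M$ in (9), and*
$$K\ge C/\epsilon,\qquad M_g\ge C/\epsilon,\qquad M_s\ge e^{Ck}\epsilon^{-1}\log(2/\epsilon).$$
*With probability at least $1-nm^{-2}$ over the features,*
$$\mathrm{Stat}\le\epsilon+\epsilon_{\rm sp}+e^{-\Lambda+O(\Lambda')}.$$

The proof is in Appendix C.

**Corollary 1 (Cost of reducing the finite-feature residual).** *Fix a network satisfying the assumptions of Theorem 3, and let $\epsilon\to0$. To guarantee $\mathrm{Stat}\le\epsilon_{\rm sp}+O(\epsilon)$ with probability at least $\frac12$ over the features:*

*(a) the schedule in (2) prescribes at least $\exp(c\,\epsilon^{-1/d}\log(1/\epsilon))$ samples;*

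*(b) the same schedule, with $\epsilon_P$ replaced by $\epsilon_m^\star$ and with the best $m$ and $\mu_M$, prescribes $\epsilon^{-10+o(1)}$ samples;*

*(c) the schedule of Theorem 3 uses $\epsilon^{-2-O(1/\log\log(1/\epsilon))}$ samples and $m=O\big((\log(1/\epsilon)/\log\log(1/\epsilon))^d\big)$ features.*

*Proof.* In (a), $\epsilon_P^2=O(\epsilon)$ forces $m=\Omega(1/\epsilon)$, and Theorem 1(a) applies. In (b), (10) shows that the largest threshold compatible with $(\epsilon_m^\star)^2=O(\epsilon)$ is $\epsilon^{2+o(1)}$. In (c), take the least $m$ for which the last term in Theorem 3 is at most $\epsilon$. Then $\Lambda\sim\log(1/\epsilon)$. ∎

Part (b) is the limit of what sharper conditioning and worst-case approximation estimates can give within (2).

### B. Lower bound

The remaining factor $e^{O(k)}$ is superpolynomial in $m$. It cannot be removed from the algorithm, even when there is no approximation error.

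**Theorem 4 (Necessary budget).** *Fix $d\ge1$ and $\alpha\in(0,1)$. There are $c>0$, one single-agent model with $d_S=d$, and a family of policy classes on $\Theta_0=[-\frac12,\frac12]$, initialized at $\theta^{(0)}=\frac12$, with the following properties.*

*(a) Every member satisfies Sets A, B, D, E with common constants, where $c_B$ may be arbitrarily small. Moreover, $Q=r$ and $J(\theta)=-\theta^2/2$.*

*(b) For all large $m$ and every $M_s\le e^{ck}$, some member has the following property. For every feature draw in $E_\star$, CDCPG with*
$$\lambda=\tau_{\rm sv}=0,\qquad W^*\ge e^{3\Lambda/2},\qquad e^{-ck}\le\eta\le1,\qquad K\le e^{ck},$$
*and any $M_g\ge1$ has $\mathrm{Stat}\ge c$. If $M_s\ge40m$, this holds for every $K$.*

The proof is in Appendix D. The ranges include the step size prescribed in [1] and, by Theorem 1(a), the radius $L\bar r/\mu_M$ for every threshold valid for the draw. Together, Theorems 3 and 4 show that $\exp(\Theta(m^{1/d}))$ samples are necessary and sufficient for this algorithm to reach a small constant accuracy throughout the family.

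The failure for large batches comes from one transition. With constant probability, a rare drift value appears once as a successor and never as a current input. The LSTD equations then tie the critic at that point to the critic at a frequently used action. Extrapolation of sampling noise makes both values exponentially large, and the actor jumps to the boundary of $\Theta_0$. The empirical matrix remains invertible, so the singularity fallback does not intervene.

## VI. Conclusion

At fixed local dimension and under the full-rank condition, the spectral critic has three distinct scales. Its approximation error is $e^{-(1/2+o(1))k\log k}$, its conditioning is $e^{-(2+o(1))k\log k}$, and unregularized CDCPG has worst-case sample requirement $e^{\Theta(k)}$ at small constant accuracy. The scenario $\mu_M=\Theta(1/m)$ does not occur. Nevertheless, under the assumptions of Theorem 3, polylogarithmically many features reduce the finite-feature residual to $\epsilon$ at cost $\epsilon^{-2+o(1)}$. We have not determined the constant in $e^{\Theta(k)}$, a joint lower bound in $m$ and $\epsilon$, or the behavior when the neighborhood dimension grows with $m$.

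## Appendix A: Proof of Proposition 2 (interpolation)

Let $\mathcal P_j^{\rm e}$ be the space of polynomials of degree at most $j$ with $q(-\omega)=q(\omega)$. Multiplication maps $\mathcal P_j^{\rm e}\times\mathcal W_{j'}$ into $\mathcal W_{j+j'}$, and $\|qp\|_1\le\|q\|_1\|p\|_1$.

**Lemma 2 (Small values).** *Let $j\ge1$, $\tau\in(0,1)$, and $p\in\mathcal W_j$ or $p\in\mathcal P_j^{\rm e}$. If $\|p\|_1>(2/\tau)^{Cj}$, then $\mathbb P(|p(\zeta)|\le1)\le\tau$.*

*Proof.* Suppose that a polynomial $P$ of degree at most $j$ has $\mathbb P(|P(\omega)|\le1)>\tau/2$. Put $\varrho=\sqrt{4d/\tau}$. By Markov's inequality, $\{|P|\le1\}\cap[-\varrho,\varrho]^d$ has Gaussian measure, and hence volume, at least $\tau/4$. Then (5) gives $\|P\|_1\le(2/\tau)^{C'j}$.

With probability at least $1-\tau/2$, both $|\cos b|$ and $|\sin b|$ are at least $\tau/4$. For such $b$ and $p\in\mathcal W_j$, the polynomial $p(\cdot,b)$ has norm at least $\tau\|p\|_1/4$. This proves the claim for $\mathcal W_j$. For $p\in\mathcal P_j^{\rm e}$, the first paragraph suffices. ∎

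**Lemma 3 (Sampling).** *Let $\mathcal U$ be an $N$-dimensional space of functions on a probability space, with a fixed basis and coefficient norm $\|\cdot\|_1$. Suppose that nonzero elements vanish with probability zero, and that $\mathbb P(|p|\le1)\le\tau$ whenever $\|p\|_1>A$. Draw $s\ge N$ independent points $\zeta_\ell$. Except with probability $N\binom sN\tau^{s-N}$,*
$$\|p\|_1\le NA\max_{\ell\le s}|p(\zeta_\ell)|\qquad\text{for all }p\in\mathcal U .$$

*Proof.* Fix a coefficient functional $\psi$. A fresh evaluation functional lies in a given proper subspace of $\mathcal U^*$ with probability zero. Almost surely, therefore, any $N$ of the evaluations are linearly independent, as are any $N-1$ of them together with $\psi$.

Let $p^*$ maximize $\psi$ on the bounded polytope $\{p:\max_\ell|p(\zeta_\ell)|\le1\}$. Linear programming duality and Carathéodory's theorem give a set $I$ with $|I|\le N$ and nonzero numbers $y_\ell$ such that
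$$\psi(p)=\sum_{\ell\in I}y_\ell\,p(\zeta_\ell)\ \text{ for all }p,\qquad p^*(\zeta_\ell)=\operatorname{sign}y_\ell\ \text{ for }\ell\in I .$$
Linear independence forces $|I|=N$. These equations determine $p^*$ from the points indexed by $I$ alone.

For a fixed $I$, if the function so determined has norm above $A$, it satisfies the other $s-N$ constraints with conditional probability at most $\tau^{s-N}$. Take a union bound over $I$ and over the $N$ functionals $\psi$. Outside the resulting event, every coefficient of every element of the symmetric polytope is at most $A$ in absolute value. ∎

We also use the following standard observation. Suppose that evaluation on a finite set is injective on $\mathcal U$, and choose $N$ of its points that maximize the absolute evaluation determinant. By Cramer's rule, their Lagrange functions are bounded by $1$ on the whole set. We call these points a maximal subset.

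**Lemma 4 (Separating an arbitrary subset).** *With probability $1-O(m^{-8})$, for every nonempty $I\subset[m]$ and every $\ell_0\notin I$, there is an even polynomial $q$ with*
$$q(\omega_{\ell_0})=1,\qquad q(\omega_\ell)=0\ \ (\ell\in I),\qquad\deg q\le C|I|^{1/d},\qquad\|q\|_1\le m^{C|I|^{1/d}}.$$

*Proof.* Put $s_0=2\dim\mathcal P_2^{\rm e}\ge4$. For $s\ge s_0$, let $j(s)$ be the largest even integer with $N(s):=\dim\mathcal P^{\rm e}_{j(s)}\le s/2$. Then $j(s)\le Cs^{1/d}$ and $N(s)-1\ge cs$.

Apply Lemmas 2 and 3 with $\tau=m^{-10}$ to every index set of size $s\ge s_0$. The total failure probability is at most $\sum_{s\ge4}m^s\,s2^s\,m^{-5s}=O(m^{-8})$. Outside this event,
$$\|p\|_1\le m^{Cj(s)}\max_{\ell\in I}|p(\omega_\ell)|\qquad(|I|=s,\ p\in\mathcal P^{\rm e}_{j(s)}).$$

Given $I$ of size $s\ge s_0$, take a maximal subset. Its Lagrange polynomials have norm at most $m^{Cj(s)}$. They sum to the constant $1$, so one of them has absolute value at least $1/m$ at $\omega_{\ell_0}$. Normalize it to equal $1$ there. This factor vanishes at $N(s)-1\ge cs$ points of $I$.

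Remove those points and repeat. The sizes decrease geometrically, so the degrees sum to $O(|I|^{1/d})$ and the norms multiply to $m^{O(|I|^{1/d})}$.

For each of the fewer than $s_0$ remaining indices $\ell$, use the factor
$$\frac{\|\omega\|^2-\|\omega_\ell\|^2}{\|\omega_{\ell_0}\|^2-\|\omega_\ell\|^2}.$$
Apply Lemma 2 with $\tau=m^{-10}$, conditionally on $\omega_\ell$, and take a union bound over pairs. All these factors then have norm $m^{O(1)}$, except with probability $m^{-8}$. ∎

*Proof of Proposition 2.* Put $u=(\log m)^{-d}$, and let $j_-$ be the largest integer with $N:=N_{j_-}\le(1-u)m$. By (1), $j_-=k+O(k/\log k)$ and $um\le m-N\le2um$.

*Step 1 (sampling).* Apply Lemmas 2 and 3 to $\mathcal W_{j_-}$ with $\tau=u/(2e)$. Since $\binom mN\le(e/u)^{m-N}$, the failure probability is at most $m2^{-um}$. The resulting constant is $N(2/\tau)^{Cj_-}=e^{O(\Lambda')}$, which proves (a).

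Let $E_\star$ be the intersection of this event, the event of Lemma 4, and the events $\Omega\le\log m$ and $\min_\ell|\cos b_\ell|\ge m^{-4}$. Its complement has probability $O(m^{-3})$.

*Step 2 (most nodes).* Let $I_0$ be a maximal subset for $\mathcal W_{j_-}$, with Lagrange functions $L_\ell$. By (a), $\|L_\ell\|_1\le e^{O(\Lambda')}$. The complement $I_1=[m]\setminus I_0$ satisfies $|I_1|^{1/d}=O(k/\log m)$.

For every $\ell\in[m]$, Lemma 4 gives an even polynomial $q_\ell$ that equals $1$ at $\omega_\ell$ and vanishes at the nodes of $I_1\setminus\{\ell\}$. It has degree $O(k/\log k)$ and norm $e^{O(k)}$. For $\ell\in I_0$, set $p_\ell=L_\ell q_\ell$. This function has the required values at all $m$ nodes.

*Step 3 (remaining nodes).* For $\ell\in I_1$, set
$$\tilde p_\ell(\omega,b)=q_\ell(\omega)\frac{\cos b}{\cos b_\ell},\qquad p_\ell=\tilde p_\ell-\sum_{\ell'\in I_0}\tilde p_\ell(\zeta_{\ell'})\,p_{\ell'} .$$
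This function also has the required values. Since $\Omega\le\log m$, both $\|\tilde p_\ell\|_1$ and $|\tilde p_\ell(\zeta_{\ell'})|$ are $e^{O(k)}$. Thus every $p_\ell$ has norm $e^{O(\Lambda')}$ and degree at most $j_+=j_-+O(k/\log k)$. ∎

## Appendix B: Proof of Theorem 2 (approximation)

*Upper bound.* Let $|h|\le1$. The Gaussian integral extends $\mathcal Th$ to an entire function with $|\mathcal Th(z)|\le e^{\vartheta^2\|\operatorname{Im}z\|^2/2}$. Since $\alpha^2+\vartheta^2=1$, the function $U=\mathcal Th/g$ satisfies $|U(z)|\le Ce^{\|z\|^2/2}$ on $\mathbb C^d$. Cauchy's estimate with radii $\sqrt{\beta_1},\dots,\sqrt{\beta_d}$ gives
$$|\partial^\beta U(0)|\le Ce^{|\beta|/2}\sqrt{\beta!}.$$
Let $P$ be the Taylor polynomial of $U$ of degree $j_-$. Using $\beta!\ge|\beta|!/d^{|\beta|}$,
$$\sup_{\mathcal B}|U-P|\le\sum_{j>j_-}\frac{C^j}{\sqrt{j!}}\le e^{-\Lambda/2+O(k)} .$$
Lemma 1(a) applies with $Y=e^{\Lambda/2+O(k)}$ and gives $\sup_{\mathcal B}|S_w-P|\le e^{-\Lambda/2+O(\Lambda')}$. Multiplying by $g\le1$ proves the upper bound.

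*Lower bound.* The physicists' Hermite polynomials satisfy $\int H_j(y)e^{-(y-a)^2}dy=\sqrt\pi(2a)^j$. They also satisfy $|H_j(y)|e^{-y^2/2}\le\sqrt{2^jj!}$ [17]. Set
$$h_\beta(y)=2^{d/2}e^{-\|y\|^2/2}\prod_{l=1}^dH_{\beta_l}(y_l).$$
Completing the square gives
$$\mathcal Th_\beta(x)=(\vartheta x)^\beta e^{-\vartheta^2\|x\|^2/4},\qquad|h_\beta|\le2^{d/2}\sqrt{2^{|\beta|}\beta!}.$$

Take $j=\lceil k\rceil$, so that $N_j>m$. For any subspace of dimension at most $m$, there is a polynomial $P$ of degree at most $j$, with $\|P\|_1=1$, such that $P(\vartheta x)e^{-\vartheta^2\|x\|^2/4}$ is orthogonal to the subspace in $L^2(\mathcal C)$. By (5), this function has norm at least $e^{-O(k)}$. It equals $\mathcal Th$ for some $h$ with $|h|\le e^{\Lambda/2+O(k)}$. Rescaling $h$ proves the second assertion. Applied to $\mathcal F$, it also gives the lower bound on $\epsilon_m^\star$. ∎

## Appendix C: Proof of Theorem 3 (sufficient budget)

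Work on the intersection of the events $E_\star$ for the $n$ agents. Fix an agent and condition on the history before an iteration. Let $\epsilon_Q^2=c\epsilon$ for a small constant $c$, and put $\delta=\epsilon_Q^2/(LW^*+Q_{\max})^2$. Then $\log(1/\delta)=O(\Lambda+\log(2/\epsilon))$.

*Step 1 (whitened estimation).* By (7), $\bar\phi=(H^\theta)^{-1/2}\phi$ has norm $e^{O(k)}$ everywhere. In this basis the population equation is $(I-T)\bar w=\bar b$. Here $\|T\|\le\sqrt\gamma$ by (F1), and $\|\bar b\|\le\bar r$ by Bessel's inequality. Thus $\|q^*\|_{L^2(\nu)}=\|\bar w\|=O(1)$.

Apply Hoeffding's inequality to each entry of the empirical matrix and vector in this basis. The number of entries is polynomial in $m$, hence $e^{O(k)}$. With probability at least $1-\delta$, both errors therefore have norm at most
$$e^{O(k)}\sqrt{\log(2/\delta)/M_s}.$$
The assumed $M_s$ makes this a sufficiently small multiple of $\epsilon_Q$. The empirical matrix is then invertible, and the unprojected LSTD function $q$ satisfies $\|q-q^*\|_{L^2(\nu)}\le\epsilon_Q$.

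*Step 2 (projection).* On this event, (8) bounds the coefficient norm of $q$ in the original basis by
$$\lambda_{\min}(H^\theta)^{-1/2}\|q\|_{L^2(\nu)}=O(\mu_M^{-1/2})\le W^* .$$
The projection is therefore inactive. Off this event, $|\hat Q_i-Q_i|\le LW^*+Q_{\max}$. By (F2) and the choice of $\delta$,
$$\mathbb E\|\hat Q_i-Q_i\|^2_{L^2(\nu)}\le\mathcal E^2:=3\epsilon_Q^2+\frac{4B_{\rm loc}^2+4(Q_{\max}\epsilon_m^\star)^2}{1-\gamma},$$
where $\epsilon_m^\star$ is now maximized over agents.

*Step 3 (actor).* The actor batch is independent of the critics. Each summand therefore has second moment at most $A_\kappa(Q_{\max}+\mathcal E)^2=O(1)$. Substitute this bound and $\mathcal E^2$ into (F3), and apply Theorem 2. ∎

## Appendix D: Proof of Theorem 4 (necessary budget)

### Step 0: The family

Take $\gamma=\frac12$, initial state $0\in\mathbb R^d$, $\kappa_\pi=0$, $\kappa=1$, and $\sigma=1/\vartheta$, so that $X=f$. Let $\mathcal C=[0,1]^d$ and $R=B_f=\max\{4,\sqrt d\}$.

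The action set is the product of $\mathcal C$ with a union of four disjoint closed unit intervals. An action thus specifies a point $y\in\mathcal C$ and a label in $\{+,-,\mathsf P,\mathsf F\}$. The policy draws a label and is uniform given that label. With $e_1$ the first coordinate vector, the model is as follows.

| Label | Drift | Reward | Probability at $s=0$ | Probability at $s\ne0$ |
|---|---|---|---|---|
| $\pm$ | $2e_1$ | $\pm1$ | $\frac12\big(1-\varpi-\frac{1+\theta}8\big)\mp\frac{\theta^2}4$ | $\frac12-p$ |
| $\mathsf P$ | $y$ | $0$ | $\varpi$ | $p$ |
| $\mathsf F$ | $(3+\min\{1,\lVert s\rVert\})e_1$ | $0$ | $\frac{1+\theta}8$ | $p$ |

The family is indexed by $\varpi\in\{\frac1{100},\frac18\}$ and $p\in(0,\frac1{100}]$.

The drift is continuous, and the scores are bounded by $3$ for $|\theta|<0.6$. All states after time zero are almost surely nonzero, so all later rewards have mean zero. Hence $Q=r$ and $J=-\theta^2/2$. In particular, $L_J=1$, and $\mathcal G_\eta(\theta)=-\theta$ for $\eta\le1$. Set B is vacuous for one agent.

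The occupancy gives mass $\frac12$ to $s=0$, so (E1) holds with $c_0=1/200$. Each of the labels $+$ and $-$ has occupancy probability at least $\frac9{64}+\frac14-\frac p2>0.38$, which gives (E2). This proves (a).

### Step 1: Small batches

Write $M=M_s$. If $M<40m$, choose $\varpi=p=\frac1{100}$. With probability $0.985$, a current input has one of three fixed feature vectors: those of $+$, of $-$, and of $\mathsf F$ at $s=0$. The matrix $\hat M$ is singular unless at least $m-2$ other inputs occur.

The expected number of other inputs is at most $0.6m$. Hoeffding's inequality therefore bounds the probability of invertibility by $e^{-m/200}$. Since $k\le m$ for large $m$, we may choose $c$ so that, with probability $1-o(1)$, the critic is zero at all $K\le e^{ck}$ iterations. The parameter then stays at $\frac12$, which proves (b) in this case.

From now on, assume $40m\le M\le e^{k/20}$, and choose $\varpi=\frac18$ and $p=1/M$. We show that, from any $\theta$, the next iterate is $\pm\frac12$ with probability bounded below by a positive constant. Since $\theta^{(0)}=\frac12$, this proves (b) for every $K$.

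### Step 2: Functions that isolate three points

For $v\in\{2,3,4\}$, let $\ell_v$ be the quadratic Lagrange polynomial for the nodes $2,3,4$. The polynomial $\ell_v(x_1)(x_1/v)^{\lfloor k/2\rfloor}$ equals $\mathbf 1\{v=v'\}$ at $v'e_1$ and is $O(2^{-k/2})$ on $\mathcal C$. Its derivatives at zero are at most $e^{\Lambda/2+O(k)}$.

By Lemma 1(a), some $S_w$ approximates it on $\mathcal B$ within $e^{-\Lambda/2+O(\Lambda')}$. Multiply this approximant by $g/g(ve_1)$. The three resulting functions have value matrix $I+o(1)$ at the three points. Inverting that matrix gives $h_2,h_3,h_4\in\mathcal F$ with
$$h_v(v'e_1)=\mathbf 1\{v=v'\},\qquad\sup_{\mathcal C}|h_v|\le\varepsilon:=e^{-k/4}.\tag{11}$$

### Step 3: An event of constant probability

Call a transition *regular* if its successor label is $\pm$, and either its current state is zero or its current label is $\pm$. Call it *exceptional* if its current state is zero, both labels are $\mathsf F$, and its successor state has norm at least $1$. These events have probabilities at least $1-3p$ and $p/64$, respectively.

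With probability at least $\frac1{64}(1-3/M)^{M-1}$, which is bounded below, exactly one transition is exceptional and all others are regular. Condition on this event and on the exceptional index. The regular transitions are then i.i.d. Their successor rewards $u_j'$ are fair signs, independent of the current inputs.

Let $I_\pm$, $I_{\mathsf P}$, and $I_{\mathsf F}$ partition the transitions by current label, with $I_\pm$ containing both signs. Write $u_j$ for the current rewards and $y_j$ for the points of $\mathcal C$ indexed by $I_{\mathsf P}$. With conditional probability $1-o(1)$, uniformly in $\theta$ and $M$, the following hold.

1. Each of $+$ and $-$ occurs more than $M/3$ times as a current label, and $|I_{\mathsf P}|\ge M/20\ge2m$.
2. The averages of $u_j'$ and $u_ju_j'$ over $I_\pm$ are at most $M^{-1/4}$ in absolute value.
3. Every $w$ satisfies $\|w\|_1\le e^{\Lambda+O(\Lambda')}\max_{j\in I_{\mathsf P}}|S_w(y_j)|$.

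The first two statements follow from Hoeffding's inequality. For the third, apply Lemma 3 to $2m$ of the uniform points $y_j$, with $\tau=\frac18$. Lemma 1(b) and analyticity supply its hypotheses, and the failure probability is at most $m2^{-m}$. None of these statements involves the signs $(u_j')_{j\in I_{\mathsf P}}$.

On this event, $\hat M$ is almost surely invertible. To see this, fix all labels. The determinant is a real-analytic function of the points $y_j\in\mathbb R^d$, so it suffices to find one configuration where it is nonzero. Place one point at $4e_1$, and place $m$ others so that evaluation is injective on $\mathcal F$. For $q\in\mathcal V$,
$$\sum_jq(z_j)\big(q(z_j)-\tfrac12q(z_j')\big)\ge\tfrac34\sum_jq(z_j)^2-\tfrac14\sum_jq(z_j')^2 .$$
By statement 1, the squared values at $+$ and $-$ have positive net coefficients on the right. So do the squared values at all $y_j$, including $4e_1$, which is the only other successor input. The quadratic form is therefore positive definite.

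### Step 4: The LSTD equations

Let $q=w_0r+F$ be the unprojected solution. Write $F_v=F(ve_1)$ and
$$Y=\max\{1,|w_0|,|F_2|,|F_3|,|F_4|\}.$$
The residuals $\delta_j=q(z_j)-\frac12q(z_j')-r(z_j)$ are
$$\delta_j=\begin{cases}\frac12F_2+(w_0-1)u_j-\frac12w_0u_j',&j\in I_\pm,\\[2pt] F(y_j)-\frac12(F_2+w_0u_j'),&j\in I_{\mathsf P},\\[2pt] F_3-\frac12(F_2+w_0u_j'),&j\in I_{\mathsf F}\text{ regular},\\[2pt] F_3-\frac12F_4,&j\text{ exceptional}.\end{cases}$$
Let $\langle\cdot,\cdot\rangle_{\mathsf P}$ be the Euclidean inner product over $I_{\mathsf P}$, with functions evaluated at the points $y_j$. The LSTD equations state that $\sum_{I_\pm}u_j\delta_j=0$ and
$$\langle\varphi,\delta\rangle_{\mathsf P}+\varphi(2e_1)\sum_{I_\pm}\delta_j+\varphi(3e_1)\sum_{I_{\mathsf F}}\delta_j=0\qquad(\varphi\in\mathcal F).\tag{12}$$

First take $\varphi=F-F_2h_2-F_3h_3$. Then $\langle\varphi,\delta\rangle_{\mathsf P}=0$, and every entry of $\delta-\varphi$ on $I_{\mathsf P}$ is at most $2Y$ in absolute value. Hence $\|\varphi\|_{\mathsf P}^2+\|\delta\|_{\mathsf P}^2\le4MY^2$, which gives
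$$\|\delta\|_{\mathsf P}\le2\sqrt M\,Y,\qquad\max_{I_{\mathsf P}}|F(y_j)|\le3\sqrt M\,Y.\tag{13}$$
Next take $\varphi=h_2$ and $\varphi=h_3$. By (11) and (13),
$$\Big|\sum_{I_\pm}\delta_j\Big|\le2M\varepsilon Y,\qquad\Big|\sum_{I_{\mathsf F}}\delta_j\Big|\le2M\varepsilon Y.\tag{14}$$

With bars denoting averages over $I_\pm$,
$$\begin{pmatrix}\overline{\delta}\\ \overline{u\delta}\end{pmatrix}=\begin{pmatrix}1/2&\bar u\\ \bar u/2&1\end{pmatrix}\begin{pmatrix}F_2\\ w_0-1\end{pmatrix}-\frac{w_0}{2}\begin{pmatrix}\overline{u'}\\ \overline{uu'}\end{pmatrix}.$$
Statement 1 gives $|\bar u|\le\frac13$. By statement 2, this affine function of $(F_2,w_0)$ has a linear part with uniformly bounded inverse. Its zero $(F_2^\circ,w_0^\circ)$ equals $(0,1)+o(1)$ and depends only on the transitions in $I_\pm$. Since $\overline{u\delta}=0$, the first bound in (14) gives
$$|F_2-F_2^\circ|+|w_0-w_0^\circ|\le C\varepsilon Y.\tag{15}$$
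The second bound in (14) now gives $|F_4|\le CM(|F_3|+1+\varepsilon Y)$. Since $M\varepsilon=o(1)$, we conclude that
$$Y\le CM(1+|F_3|).\tag{16}$$

### Step 5: Amplification of the noise

By statement 3, $\langle\cdot,\cdot\rangle_{\mathsf P}$ is an inner product on $\mathcal F$. Consider the functions in $\mathcal F$ that vanish at $2e_1$ and $3e_1$. Those that also vanish at $4e_1$ form a subspace of codimension one. Let $\varphi^\circ$ be a unit vector in the larger space that is orthogonal to the smaller one. It can be chosen as a function of the points $y_j$ alone.

The function $F-\sum_vF_vh_v$ lies in the smaller space. Taking $\varphi=\varphi^\circ$ in (12) therefore gives
$$\frac12\sum_{j\in I_{\mathsf P}}\varphi^\circ(y_j)(F_2+w_0u_j')=\sum_{v=2}^4F_v\langle\varphi^\circ,h_v\rangle_{\mathsf P}.$$
Define
$$\Xi=\sum_{j\in I_{\mathsf P}}\varphi^\circ(y_j)(F_2^\circ+w_0^\circ u_j').$$
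By (11) and (15), $|\Xi|\le C\sqrt M\,\varepsilon Y$.

Condition on everything except the signs $(u_j')_{j\in I_{\mathsf P}}$. The sum $\sum_j\varphi^\circ(y_j)u_j'$ is symmetric, with variance $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, its absolute value is at least $\frac12$ with probability at least $\frac3{16}$. Since $w_0^\circ\ge\frac12$, symmetry gives $|\Xi|\ge\frac14$ with probability at least $\frac3{32}$.

On that event, $Y\ge1/(C\sqrt M\varepsilon)$. Using (15), (16), and $M\le e^{k/20}$, we obtain for large $m$
$$|F_3|\ge\frac{Y}{CM}\ge e^{k/6},\qquad|F_2|+|w_0|=o(|F_3|).\tag{17}$$

### Step 6: Projection and the actor step

By statement 3, (13), and (17), the coefficient vector of $q$ has norm at most $e^{\Lambda+O(\Lambda')}|F_3|$. Projection multiplies $q$ by some $\varsigma\in(0,1]$. Since $W^*\ge e^{3\Lambda/2}$,
$$\varsigma|F_3|\ge\min\big\{|F_3|,\ e^{\Lambda/2-O(\Lambda')}\big\}\ge e^{k/6}.$$

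The score vanishes unless $s=0$ and the label is $\pm$ or $\mathsf F$. For label $\mathsf F$ it equals $1/(1+\theta)\ge\frac23$. The fraction of actor samples with $s=0$ and label $\mathsf F$ has mean at least $\frac1{32}$. For every $M_g$, this fraction is therefore at least $\frac1{64}$ with probability at least $\frac1{64}$, independently of the critic batch. In that case (17) gives
$$|\hat g|\ge2\varsigma\Big(\frac{|F_3|}{96}-3(|F_2|+|w_0|)\Big)\ge\frac{e^{k/6}}{100}$$
for the actor's gradient estimate $\hat g$.

If $\eta\ge e^{-k/20}$, then $\eta|\hat g|\ge1$, and the next iterate is an endpoint of $\Theta_0$. At either endpoint, $|\mathcal G_\eta|^2=\frac14$. The conditional probabilities in Steps 3, 5, and 6 are bounded below uniformly in $\theta$, $m$, $M_s$, and $M_g$. Taking $c$ sufficiently small completes the proof. ∎
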